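\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\pfof}[1]{\medskip\noindent\textbf{Proof of #1.}\ }
\newcommand{\done}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Throughput Optimal Greedy Scheduling without Memory in Networks of Constrained Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known throughput optimal policies for general networks of constrained queues either solve a hard problem over the set of schedules or carry a memory from slot to slot. We show that neither is necessary when each queue serves at most one customer per slot. We construct a single randomized rule that turns the current queue lengths, and the index of the current constraint state, into a priority list, which is then served greedily. The rule does not depend on the service constraints, the routes or the traffic statistics. Under admissible Markov modulated arrivals and time-varying constraints, it keeps all polynomial moments of the queue lengths bounded in every fixed-route network in which two designated queues have exogenous traffic and no other input. In single-hop networks that start empty, no queue has to be designated. The policy may leave servers idle, and its backlog is large. For i.i.d.\ inputs we give an exponential upper bound, and we prove that an exponential dependence on the number of constraint states is unavoidable for rules of this kind.
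\end{abstract}

\section{Introduction}

Wireless networks and input-queued switches are commonly modeled as systems of queues of which only certain subsets can be served together. Tassiulas and Ephremides~\cite{TE92} proved that such a system is stable throughout the interior of its capacity region under the \emph{max scalar} (or max weight) policy, which serves a feasible set of largest total pressure. On a general contention graph, finding this set is NP-hard.

Two remedies have been studied at length. The first replaces the maximization by a greedy scan of the queues in order of weight. This is simple and needs no memory, but with the usual weights it loses throughput except on special topologies~\cite{DW,JLS,Birand}. The second spreads the maximization over time, by storing a schedule and improving it step by step~\cite{Tas98,GPS,SukShin}. This retains the whole capacity region.

Leonardi~\cite{Leonardi} developed the second approach for a broad class of weights and for time-varying constraints, where his scheduler stores one schedule for every constraint state. He also showed that the weight of a queue can depend with great freedom on the lengths of the other queues, and set the long-term goal of finding which properties are \emph{necessary} for throughput optimality. All the policies in his paper either maximize or remember. This raises a basic question about necessity. Can the freedom of non diagonal weights replace both?

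We prove that it can, for networks with unit service rates. There is an explicit randomized priority rule, with no memory and no clock, under which greedy scheduling is throughput optimal. The same rule serves for all service constraints, so it contains no hidden solution of an optimization problem. It works under Markov modulated arrivals and constraints, and it keeps every polynomial moment of the queue lengths bounded. In a multi-hop network we assume that two designated queues have exogenous traffic and no other input. In a single-hop network that starts empty, a variant of the rule needs no such assumption.

The result concerns the structure of throughput optimal policies and is not a practical proposal. The rule reads exact queue lengths from the whole network, sometimes withholds service on purpose, and pays for its lack of memory with a very large backlog.

Sect.~\ref{sec-model} fixes the model, and Sect.~\ref{sec-prev} relates our results to earlier ones. Sect.~\ref{sec-lyap} gives the drift criterion that we use. The policy and the theorems are in Sect.~\ref{sec-main}, and Sect.~\ref{sec-concl} concludes. The proofs are in the appendices.

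\section{Preliminary definitions and notations}
\label{sec-model}

There are $M\ge2$ queues of infinite capacity, and time is slotted. The row vectors $X_t$, $A_t$ and $D_t$, with components $x^{(m)}_t$, $a^{(m)}_t$ and $d^{(m)}_t$, give the queue lengths at the beginning of slot $t$, the exogenous arrivals in that slot, and the departures. They satisfy
\begin{equation}
X_{t+1}=X_t+A_t-D_t(I-R),\qquad D_t\le X_t .
\end{equation}
Entry $(m,m')$ of the routing matrix $R$ is $1$ if the customers leaving queue $m$ join queue $m'$, and $0$ otherwise. Routes are fixed and loop-free: every row of $R$ contains at most one $1$, and $R$ is nilpotent. The network is \emph{single-hop} if $R=0$.

Arrivals and constraints are driven by an irreducible Markov chain $S_t$ on a finite set $\Sc$. The chain may be periodic. Given its trajectory, the vectors $A_t\in\{0,\dots,\bar a\}^M$ are independent, and the law of $A_t$ depends only on $S_t$. The stationary mean of $A_t$ is $\Lambda=(\lambda^{(1)},\dots,\lambda^{(M)})$. Queue $m$ is an \emph{ingress queue} if $\lambda^{(m)}>0$ and no queue feeds it.

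The \emph{constraint state} $S^D_t\in\{1,\dots,J\}$ is a function of $S_t$, with stationary probabilities $p_1,\dots,p_J$. In state $s$ the departure vector must belong to a set $\Fc(s)\subseteq\{0,1\}^M$ of \emph{feasible} vectors. Thus a queue serves at most one customer per slot. We identify binary vectors with sets of queues, and assume that the empty set and every subset of a feasible set are feasible. Static constraints correspond to $J=1$.

Throughout, $\|\cdot\|$ is the maximum norm and $\one$ is the all-ones vector.

\begin{definition}
A \emph{list} is a sequence of distinct queues, possibly empty. To serve a list \emph{greedily} is to scan it in order, selecting each queue that is nonempty and forms a feasible set together with those already selected. The selected queues are served, and no others.
\end{definition}

\begin{definition}
A \emph{list rule} assigns a probability distribution on lists to every pair $(X,s)\in\NN^M\times\{1,2,\dots\}$. In slot $t$ the associated policy draws a list, with fresh randomness, from the distribution assigned to $(X_t,S^D_t)$, and serves it greedily.
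\end{definition}

A list is the same thing as a vector of weights, of which the positive ones are scanned in decreasing order. A list rule has no access to the slot number or to the past. It sees the index $s$ but not the set $\Fc(s)$, which enters only through the at most $M$ feasibility tests of the scan.

\subsection{Examples}

In a wireless network $\Fc(s)$ is the family of independent sets of a contention graph, which may change with the fading state $s$. In an input-queued switch it is the family of matchings. Longest Queue First (LQF) is the list rule that sorts all queues by length.

\subsection{Stability Definitions}

\begin{definition}
The system is \emph{$\|X\|^h$-stable} if $\sup_t\EE\|X_t\|^h<\infty$.
\end{definition}

For $h=1$ this is strong stability. As in~\cite{Leonardi}, we prove $\|X\|^h$-stability for every positive integer $h$.

\subsection{Capacity Region}

The workload vector is $W=\Lambda(I-R)^{-1}$. The achievable mean service rates form the set
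\[
\Dc=\sum_{s=1}^J p_s\,\mathrm{conv}\,\Fc(s).
\]
No policy can be stable unless $W\in\Dc$. We call the arrivals \emph{admissible} if $W+\delta\one\in\Dc$ for some $\delta>0$. This includes every $W$ in the interior of $\Dc$. A policy is \emph{throughput optimal} if it is strongly stable under all admissible arrivals.

\section{Previous Work and Paper Contribution}
\label{sec-prev}

Max scalar policies with non diagonal weights were studied by Ross and Bambos~\cite{RB}, Meyn~\cite{Meyn}, and Wunder, Zhou and Kasparick~\cite{WZK}. Theorems 5 and 6 of~\cite{Leonardi} treat weights that are the gradient of a general potential. These policies have no memory, but they maximize a linear function over $\Fc(s)$.

Tassiulas~\cite{Tas98} obtained optimal throughput by comparing a stored schedule with a random candidate; see also~\cite{GPS}. Adaptive CSMA~\cite{JW,ShahShin} likewise keeps the current schedule and updates it locally. Suk and Shin~\cite{SukShin} unified such methods as iterations that pass information from one slot to the next. For dynamic constraints, Theorem 8 of~\cite{Leonardi} uses a table of $J$ schedules, that is, $MJ$ bits in our setting. Shah, Tse and Tsitsiklis~\cite{STT} proved that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy combines high throughput, polynomial backlog and polynomial computation on all contention graphs.

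For greedy scheduling, Dimakis and Walrand~\cite{DW} showed that LQF is throughput optimal under a condition on the graph called local pooling. Joo, Lin and Shroff~\cite{JLS} and Birand et al.~\cite{Birand} quantified the loss when the condition fails. Non diagonal weights have been learned in order to improve the greedy schedule~\cite{Zhao}, without a guarantee of optimal throughput.

To our knowledge, no memoryless greedy policy was known to be throughput optimal on all contention graphs. Our contributions, all for the model of Sect.~\ref{sec-model}, are as follows.
\begin{enumerate}
\item[i)] One list rule is throughput optimal, with all moments bounded, in every network whose first two queues are ingress queues (Theorem~\ref{th-main}). A variant does the same in every single-hop network that starts empty (Corollary~\ref{cor-single}).
\item[ii)] For i.i.d.\ inputs the mean backlog is at most exponential in a polynomial of the parameters (Theorem~\ref{th-upper}). Every list rule has a backlog exponential in $J$ on some network (Theorem~\ref{th-lower}).
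\item[iii)] With one bit of memory, one ingress queue suffices and the greedy scan can be dropped, so that an infeasible request may simply be lost (Theorem~\ref{th-bit}).
\end{enumerate}

Three ideas come from elsewhere. Running through an enumeration of controllers for as long as the state grows is the principle of universal adaptive stabilization, due to M{\aa}rtensson~\cite{Mart} and Fu and Barmish~\cite{FB}. There the position in the enumeration is an internal state of the controller. Queue lengths have been used as counters to prove undecidability results~\cite{GK}. Our treatment of two queues in the reset mode is the longest connected queue rule of~\cite{TE93}. The new ingredient is a mechanism by which a search indexed by the backlog itself makes the backlog decrease.

\section{Markov State and Lyapunov Stability Criteria}
\label{sec-lyap}

Under a list rule, $Y_t=(X_t,S_t)$ is a Markov chain. Our policy can let the backlog grow for many slots in a row, so we measure the drift at a stopping time that depends on the initial state. Criteria of this type are classical~\cite{MT}. The following version bounds all moments and does not require irreducibility. It is proved in Appendix~\ref{app-A}.

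\begin{theorem}
\label{th-drift}
Let $(X_t,S_t)$ be a Markov chain on $\NN^M\times\Sc$, with $\Sc$ finite. Let $\Lc(X)\ge\|X\|$, write $\Lc_t=\Lc(X_t)$, and let $\alpha_*\ge1$ be a bound on $|\Lc_{t+1}-\Lc_t|$. Suppose that for every initial state with $\Lc_0\ge\alpha_*$ there is a stopping time $\tau$ such that
\begin{equation}
1\le\tau\le\Lc_0,\qquad \max_{t\le\tau}|\Lc_t-\Lc_0|\le\Lc_0^{2/5},\qquad \EE[\Lc_\tau]\le\Lc_0-1 .
\label{eq-drift}
\end{equation}
Then for every initial state and every integer $h\ge1$, with $\alpha_h=\max(\alpha_*,2^{5h+10})$,
\begin{equation}
\sup_t\EE\|X_t\|^h\le 2^h\Lc_0^{h+2}+|\Sc|\,(4\alpha_h)^{M+h+2}.
\label{eq-moment}
\end{equation}
\end{theorem}

\section{Main Results}
\label{sec-main}

The results of this section are proved in Appendix~\ref{app-B}.

We first read every positive integer as a table of sets of queues. Write $j=2^r(2k+1)$, and let $k_1,k_2,\dots$ be the binary digits of $k$, least significant first. For $s\ge1$ and $0\le i<2^r$, put
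\[
B(j,s,i)=\bigl\{m\in\{1,\dots,M\}:\ k_{M((s-1)2^r+i)+m}=1\bigr\}.
\]
To \emph{sample table $j$} in state $s$ is to draw $i$ uniformly and return $B(j,s,i)$. The set need not be feasible.

Let $\ell(k)$ be the number of binary digits of $k\ge1$, and let $f(k)=\ell(1)+\dots+\ell(k)$, with $f(0)=0$. To a queue length vector $X$ we associate
\begin{equation}
x=x^{(1)},\quad y=x^{(2)},\quad v=\max_{m\ge2}x^{(m)},\quad u=1+v+f(x),\quad n=u^{1/8}.
\end{equation}
Finally, $w$ is the smallest power of two with $w\ge4$ and $w^2\ge\ell(u)$.

\begin{definition}
\label{def-policy}
The list rule $\pi^*$ first forms a list according to the \emph{mode} of $X$:
\begin{center}
\begin{tabular}{lll}
\hline
Mode & Condition & List\\
\hline
pump & $y\le n$, $x\le n^3$ & a sample of table $\lfloor u^{3/4}\rfloor$, in increasing order,\\
 & & with queue 1 removed if $w$ divides $x$\\
guard & $n<y\le2n$, $x\le n^3$ & queue 2 alone\\
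wait & $y\le 2n$, $x>n^3$ & empty\\
reset & $y>2n$ & queue 1 alone if $x>y^2$;\\
 & & otherwise queues 1 and 2, the longer first\\
\hline
\end{tabular}
\end{center}
This list may then be \emph{overridden}. With probability $1/w$ it is replaced by the empty list, and with probability $1/w$ by queue 2 alone.
\end{definition}

The rule depends on the network only through $M$. It can be computed in time polynomial in $M$ and in the number of digits of $\|X\|$ and $s$.

\begin{theorem}
\label{th-main}
Consider any network of Sect.~\ref{sec-model} in which queues 1 and 2 are ingress queues. Under $\pi^*$ and admissible arrivals, the system is $\|X\|^h$-stable for every $h$, from every initial state.
\end{theorem}

\noindent\textbf{Remark:} The mechanism is as follows. The levels of $u$ are divided into shells of width about $n^2$, and each shell has its own table. Since the arrivals are admissible, some table offers every queue more service than it needs, and this table recurs periodically among the shells. In pump mode $u$ is very unlikely to cross such a shell upward. The policy never learns which shells these are.

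This alone would only stop the backlog from growing. But in pump mode queue 1 is never served past a multiple of $w$, so it fills slowly. Each of its customers adds an amount of order $\log n$ to $u$. Since $u$ is confined, the longest of the other queues must shrink by that amount. When queue 1 is full it is drained by direct service, and this lets the other queues grow by only a constant amount per customer. A full cycle therefore reduces the backlog. Queue 2 tells the two halves of the cycle apart: it is kept short while queue 1 fills and allowed to grow before queue 1 is drained. The random overrides keep the cycle from stalling.

\medskip
In a single-hop network the two special queues can be read off the state. Define $\pi^{**}$ as follows. The first two nonempty queues take the roles of queues 1 and 2, and the others follow in their natural order. One customer in each of the two is set aside: it is not counted, and the queue is struck from the list when no other customer is present. The list is formed as in $\pi^*$, and all unlisted queues other than these two are appended to it. If only one queue is nonempty, it is listed when it holds at least two customers.

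\begin{corollary}
\label{cor-single}
Under $\pi^{**}$ and admissible arrivals, every single-hop network that starts empty is $\|X\|^h$-stable for every $h$. Some arrival rates may be zero.
\end{corollary}

Thus one list rule is throughput optimal on all contention graphs with $M$ vertices, and its schedules are maximal apart from two queues.

We next bound the backlog.

\begin{theorem}
\label{th-upper}
In the setting of Theorem~\ref{th-main}, suppose that the pairs $(S^D_t,A_t)$ are i.i.d., that $W+\delta\one\in\Dc$ and $\lambda^{(1)},\lambda^{(2)}\ge\delta>0$, and that $X_0=0$. Then, for an absolute constant $c$,
\[
\sup_t\EE\|X_t\|\le\exp\bigl((MJ\bar a/\delta)^c\bigr).
\]
\end{theorem}

Under these assumptions the expected computation per slot, apart from the feasibility tests, is therefore polynomial in $M$, $J$, $\bar a$ and $1/\delta$. An exponential bound cannot be avoided, even with three queues and a fixed load.

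\begin{theorem}
\label{th-lower}
For every sufficiently large $J$ and every list rule for $M=3$, there is a single-hop network that satisfies the assumptions of Theorem~\ref{th-upper} with $\bar a=1$ and $\delta=1/20$, and in which the rule gives
\[
\sup_t\EE\|X_t\|\ge\tfrac13e^{J/6000}.
\]
\end{theorem}

\subsection{Policies with one bit of memory}

Queue 2 acts as a single bit, and the order of the list matters only in reset mode. If the scheduler has a bit of its own, much less is required of the network. Suppose that the scheduler only \emph{requests} a set of queues. If the set is feasible, all its nonempty queues are served. Otherwise some feasible subset of its nonempty queues is served, possibly none, as on a collision channel. This subset may be any fixed, possibly randomized, function of the request and of $(X_t,S_t)$.

The policy $\pi^{\rm bit}$ updates its bit at the beginning of each slot. It sets the bit to 1 if $x>n^3$, sets it to 0 if $x=0$, and otherwise leaves it unchanged. With probability $1/w$ it requests nothing. Otherwise it requests queue 1 alone if the bit is 1, and the set prescribed for the pump mode if the bit is 0.

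\begin{theorem}
\label{th-bit}
Consider any network of Sect.~\ref{sec-model} in which queue 1 is an ingress queue, with requests handled as above. Under $\pi^{\rm bit}$ and admissible arrivals, the system is $\|X\|^h$-stable for every $h$, from every initial state.
\end{theorem}

This policy neither tests feasibility nor compares schedules. Its one bit takes the place of the table of $MJ$ bits in~\cite[Theorem 8]{Leonardi}.

\section{Conclusions}
\label{sec-concl}

In networks with unit service rates and two designated ingress queues, throughput optimality does not require the scheduler to optimize, to remember, or to adapt its priorities to the topology. A fixed randomized function of the current queue lengths and constraint index, followed by a greedy scan, has the same moment stability as the max scalar policies. Any necessary condition for throughput optimality must therefore leave room for policies with none of these features.

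The construction uses randomization, idling and global information. We do not know whether a list rule that is throughput optimal on all contention graphs can be deterministic, or always produce maximal schedules, or use only the lengths of nearby queues.

\appendices

\section{Proofs of Theorems in Section~\ref{sec-lyap}}
\label{app-A}

\pfof{Theorem~\ref{th-drift}}
Put $q=h+2$. Suppose that $\alpha=\Lc_0\ge\alpha_h$, and let $\Delta=\Lc_\tau-\alpha$. Since $|\Delta|\le\alpha^{2/5}$, the binomial formula gives
\[
\EE[\Lc_\tau^q]\le\alpha^q+q\alpha^{q-1}\EE[\Delta]+2^q\alpha^{q-6/5}\le\alpha^q-\alpha^{q-1}.
\]
Also $\sum_{t<\tau}\Lc_t^h\le\alpha(2\alpha)^h=2^h\alpha^{q-1}$. Restart at time $\tau$, and repeat until a restart finds $\Lc$ below $\alpha_h$. The bounds telescope. If $\kappa$ is the first time at which $\Lc_t<\alpha_h$, we obtain
\begin{equation}
\EE\sum_{t<\kappa}\Lc_t^h\le2^h\Lc_0^q .
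\label{eq-excursion}
\end{equation}

Now take any initial state and any $t$. If $\Lc_t\ge\alpha_h$, the current stay at or above $\alpha_h$ began either at time 0, or at some time $t'\le t$ in a state of the set $\mathcal B=\{\alpha_h\le\Lc\le2\alpha_h\}$. Bound the probability of being in a given state at time $t'$ by 1, sum over $t'$, and use (\ref{eq-excursion}). This gives
\[
\EE[\Lc_t^h]\le\alpha_h^h+2^h\Lc_0^q+|\mathcal B|\,2^h(2\alpha_h)^q .
\]
Since $|\mathcal B|\le|\Sc|(2\alpha_h+1)^M$, (\ref{eq-moment}) follows. \done

\section{Proofs of Theorems in Section~\ref{sec-main}}
\label{app-B}

We begin with seven lemmas, in the setting of Theorem~\ref{th-main}. Fix $\delta>0$ with $W+\delta\one\in\Dc$ and $\lambda^{(1)},\lambda^{(2)}\ge\delta$, and put $\epsilon=\delta/(5M)$.

\begin{lemma}
\label{lem-table}
Let $2^r$ be the smallest power of two not less than $(M+1)/\epsilon$, and let $P=2^{r+1+MJ2^r}$. There is a residue class modulo $P$ whose positive members $j$ all define tables with $2^r$ columns and with the same entries for $s\le J$. These entries satisfy $B(j,s,i)\in\Fc(s)$, and their mean $\mu=\sum_sp_s2^{-r}\sum_iB(j,s,i)$ satisfies
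\[
\mu(I-R)\ge\Lambda+4\epsilon\one .
\]
\end{lemma}

\pf The entries of $(I-R)^{-1}$ are 0 or 1. Hence $\mu^0=(\Lambda+5\epsilon\one)(I-R)^{-1}\le W+\delta\one$. The set $\Dc$ is closed under decreasing coordinates within the nonnegative orthant, so $\mu^0\in\Dc$. By Carath\'eodory's theorem, $\mu^0$ is obtained by mixing at most $M+1$ feasible sets in each state. Round the mixing probabilities down to multiples of $2^{-r}$, and give the remainder to the empty set. The new mean satisfies $\mu^0-\epsilon\one\le\mu\le\mu^0$, so that $\mu(I-R)\ge\mu^0(I-R)-\epsilon\one$. The mixtures form a table with $J$ rows and $2^r$ columns. Prescribing this table prescribes the lowest $r+1+MJ2^r$ digits of $j$. \done

We call these integers $j$ \emph{good}. Nothing will be assumed about the other tables.

We realize the randomness of the policy by independent uniform variables $\xi_t,\zeta_t\in[0,1)$. A table with $2^{r'}$ columns is sampled at column $\lfloor2^{r'}\xi_t\rfloor$. The list is overridden by the empty list if $\zeta_t<1/w_t$, and by queue 2 if $\zeta_t\ge1-1/w_t$. Here and below a subscript $t$ denotes the value at $X_t$.

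Let $\sigma_t\in\Fc(S^D_t)$ be the set that a good table would return in slot $t$. It is defined whether or not a good table is in use. Let $c_t$ be the indicator of $\zeta_t\notin[\epsilon/2,1-\epsilon/2)$, and define
\begin{equation}
\begin{aligned}
\phi^{(m)}_t&=a^{(m)}_t-\bigl(\sigma_t(I-R)\bigr)^{(m)}+2c_t+\epsilon, &&m=1,\dots,M,\\
\psi^{(m)}_t&=c_t-a^{(m)}_t+\epsilon, &&m=1,2 .
\end{aligned}
\label{eq-seq}
\end{equation}
These $M+2$ sequences do not depend on the queue lengths. Each has stationary mean at most $-\epsilon$. By the \emph{past} at time $t$ we mean $S_t$ together with everything that happened in the slots before $t$.

\begin{lemma}
\label{lem-tail}
There is a number $Q\ge\max(M,J,\bar a,1/\epsilon)$ such that, for each sequence $g_t$ in (\ref{eq-seq}), each finite stopping time $t_0$ and each $z>0$,
\[
\Pr\Bigl\{\sup_k\sum_{t=t_0}^{t_0+k-1}g_t\ge z\ \Big|\ \text{past at }t_0\Bigr\}\le3e^{-z/Q}.
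\]
In the i.i.d.\ case, $Q$ can be taken polynomial in $M$, $J$, $\bar a$ and $1/\epsilon$.
\end{lemma}

\pf Let $\bar g(S_t)=\EE[g_t\mid S_t]$, and let $H$ solve the Poisson equation for $\bar g$ on the finite irreducible chain. Given the past, $g_t+H(S_{t+1})-H(S_t)$ has mean at most $-\epsilon$. Its modulus is at most $K=\sup|g_t|+2\max|H|$. Since $e^\theta\le1+\theta+\theta^2$ for $|\theta|\le1$, the exponential of $\epsilon/K^2$ times its partial sums is a supermartingale. The maximal inequality gives the bound $\exp(-\epsilon(z-2\max|H|)/K^2)\le3\exp(-\epsilon z/K^2)$. In the i.i.d.\ case take $S_t=S^D_t$ and $H=\bar g$, so that $K\le3(\bar a+M+3)$. \done

In particular, with conditional probability at least $1/2$, all the partial sums of a given sequence stay below $2Q$.

\medskip
\noindent\textbf{Conventions.} Fix an initial state. From now on $n$ denotes the \emph{initial} value $u_0^{1/8}$. The notation $O(\cdot)$ hides a factor bounded by an absolute power of $Q$. We assume
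\begin{equation}
\log n\ge Q^{c_0},
\label{eq-large}
\end{equation}
where $c_0$ is a sufficiently large absolute constant. Then $n$ exceeds any given absolute constant. Moreover $\log P$, and each of the finitely many hidden factors below, is at most $(\log n)^{1/10}$.

We follow the system for $T=\lfloor n^4\rfloor$ slots. In one slot a queue length changes by at most $\bar a+M$, and $u$ changes by $O(\log n)$. Hence $|u_t-u_0|=O(n^4\log n)$ for $t\le T$, which gives
\begin{equation}
|n_t-n|<\tfrac12,\qquad|n_t^3-n^3|<1 .
\label{eq-thresholds}
\end{equation}
So the thresholds of Definition~\ref{def-policy} stay within 1 of $n$, $2n$ and $n^3$. From now on $w$ denotes the value that corresponds to $u=\lceil u_0/2\rceil$. Then $w_t\in\{w,2w\}$ for $t\le T$, and $\sqrt{\log n}\le w=O(\sqrt{\log n})$. In particular $c_t=1$ whenever the list is overridden.

The Lyapunov function is
\[
\Lc(X)=v+\gamma\sqrt{x^2+y^2},\qquad\gamma=2(\bar a+M+1)/\epsilon .
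\]
It changes by $O(1)$ per slot. We use three one-slot inequalities.
\begin{enumerate}
\item[(F1)] In pump mode with a good table, $x^{(m)}_{t+1}-x^{(m)}_t\le\phi^{(m)}_t-\epsilon$ for every nonempty queue $m\ge2$. The same holds for $m=1$ if $w$ does not divide $x_t$.
\item[(F2)] In guard mode, $y_{t+1}-y_t\le\phi^{(2)}_t-\epsilon$.
\item[(F3)] In wait mode, and in reset mode with $x_t>y_t^2$, $y_{t+1}-y_t\ge\epsilon-\psi^{(2)}_t$.
\end{enumerate}
For (F1), if there is no override, then $D_t\le\sigma_t$ and $d^{(m)}_t=\sigma^{(m)}_t$. For (F2), if there is no override, then queue 2 is served whenever $\sigma^{(2)}_t=1$. An override costs a queue at most one service and brings it at most one routed customer, and the term $2c_t$ covers both. For (F3), queue 2 can be served only through an override.

Put $b=\log^2n$. Let $\Tc$ be the event that the following hold for every interval $\mathcal I$ of slots in $[0,T)$.
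\begin{enumerate}
\item[(T1)] Each sequence in (\ref{eq-seq}) has sum at most $b$ over $\mathcal I$.
\item[(T2)] Every family of disjoint subintervals of $\mathcal I$, over each of which $\phi^{(1)}$ has sum at least $w/2$, has fewer than $b+|\mathcal I|/b$ members.
\item[(T3)] If $|\mathcal I|\ge n^{1/8}$, then $\mathcal I$ contains a run of slots, all with $\zeta_t<1/(2w)$, in which at least $2w$ customers arrive at queue 1.
\end{enumerate}

\begin{lemma}
\label{lem-typical}
$\Pr\{\Tc\}\ge1-1/n$.
\end{lemma}

\pf There are at most $n^8$ intervals. Fix one. By Lemma~\ref{lem-tail}, (T1) fails with probability at most $3(M+2)e^{-b/Q}$.

If (T2) fails, there are $k=\lceil b+|\mathcal I|/b\rceil$ starting slots in $\mathcal I$ such that the partial sums of $\phi^{(1)}$ from each of them reach $w/2$ before the next one. By Lemma~\ref{lem-tail} and successive conditioning, this has probability at most
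\[
\binom{|\mathcal I|}{k}\bigl(3e^{-w/(2Q)}\bigr)^k\le\bigl(3eb\,e^{-w/(2Q)}\bigr)^k\le2^{-b}.
\]

For (T3), cut $\mathcal I$ into at least $n^{1/16}$ blocks of $k'=\lceil(2w+2Q)/\epsilon\rceil$ slots. Since $a^{(1)}_t\ge\epsilon-\psi^{(1)}_t$, a block brings at least $2w$ arrivals with conditional probability at least $1/2$. The arrivals are independent of the $\zeta_t$. So a block is a run of the required kind with conditional probability at least $\frac12(2w)^{-k'}\ge n^{-1/32}$, and (T3) fails with probability at most $\exp(-n^{1/32})$. The three bounds add up to less than $n^{-9}$. \done

The next three lemmas are deterministic. They hold on $\Tc$, for $0\le t_0\le t\le T$.

\begin{lemma}
\label{lem-reset}
If all slots in $[t_0,t)$ are in reset mode, then $\Lc_t-\Lc_{t_0}\le-(t-t_0)+O(\sqrt n)$.
\end{lemma}

\pf Consider one such slot and omit its subscript. Let $\rho=\sqrt{x^2+y^2}>n$ and $(e_1,e_2)=(x,y)/\rho$.

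Suppose that both queues are listed and there is no override. If $\{1,2\}$ is feasible, each of the two is served if nonempty. If it is not, $\sigma$ contains at most one of them, and the scan serves the longest nonempty one that is feasible by itself, if any. In both cases
\[
e_1d^{(1)}+e_2d^{(2)}\ge e_1\sigma^{(1)}+e_2\sigma^{(2)}.
\]
If queue 1 alone is listed, the same holds up to an error $e_2\le y/x<1/n$. Overrides are covered by the term $2c_t$ in $\phi$. No queue feeds queues 1 and 2, so the increment of $\rho$ is at most
\[
e_1(\phi^{(1)}-\epsilon)+e_2(\phi^{(2)}-\epsilon)+O(1/n).
\]

The vector $(e_1,e_2)$ moves by $O(1/n)$ per slot, and $1\le e_1+e_2\le2$. Over a block of $k=\lfloor\sqrt n\rfloor$ slots we may freeze it, with total error $O(1)$. By (T1), $\rho$ changes over the block by at most $2b-\epsilon k+O(1)\le-\epsilon k/2$. Hence $\rho_t-\rho_{t_0}\le-\epsilon(t-t_0)/2+O(\sqrt n)$. Since $v$ grows by at most $\bar a+M$ per slot, the choice of $\gamma$ gives the claim. \done

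\begin{lemma}
\label{lem-fill}
If no slot in $[t_0,t)$ is in reset mode, then $x_t\ge x_{t_0}-4w+(t-t_0)n^{-1/8}$.
\end{lemma}

\pf Outside reset mode, queue 1 is never served when its length is a multiple of $2w$. So $\lfloor x/(2w)\rfloor$ never decreases. By (T3), it increases at least once in every $\lceil n^{1/8}\rceil$ slots, because the list is empty whenever $\zeta_t<1/(2w)$. Therefore $x_t\ge x_{t_0}-2w+2w\lfloor(t-t_0)/\lceil n^{1/8}\rceil\rfloor$, which implies the claim. \done

The following lemma is the central step.

\begin{lemma}
\label{lem-pump}
If all slots in $[t_0,t)$ are in pump or guard mode, then $\Lc_t-\Lc_{t_0}\le O(Pn^2)$.
\end{lemma}

\pf Let $j$ be the smallest good integer greater than $u_{t_0}^{3/4}$, and put $u_-=j^{4/3}$ and $u_+=(j+1)^{4/3}$. Then
\[
u_{t_0}<u_-,\qquad u_+-u_-\ge n^2,\qquad u_+\le u_{t_0}+O(Pn^2).
\]
We show that $u$ stays below $u_+$ up to time $t$. Suppose it does not. Let $t_3\le t$ be the first time after $t_0$ with $u\ge u_+$, and let $t_1-1$ be the last earlier time with $u<u_-$. Throughout $[t_1,t_3)$ we have $\lfloor u^{3/4}\rfloor=j$, and
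\begin{equation}
u_{t_3}-u_{t_1}\ge n^2-O(\log n).
\label{eq-cross}
\end{equation}

By (F1) and (F2), in every slot of $[t_1,t_3)$ in which queue 2 is nonempty, its increment is at most $\phi^{(2)}-\epsilon$. It starts from at most $2n+1$. By (T1), unless $t_3$ comes first, it empties within $O(n)$ slots and then stays at or below $\bar a+b<n-1$. So there is $t_2\in[t_1,t_3]$, with $t_2-t_1=O(n)$, such that all slots of $[t_2,t_3)$ are in pump mode. In particular $u_{t_2}-u_{t_1}\le O(n\log n)$. Put $\nu=t_3-t_2$.

Let queue $m\ge2$ attain the maximum $v_{t_3}$. Since $x_{t_3}\le2n^3$, we have $v_{t_3}\ge n^8/2$, so this queue is nonempty throughout $[0,T]$. By (F1) and (T1),
\begin{equation}
v_{t_3}-v_{t_2}\le x^{(m)}_{t_3}-x^{(m)}_{t_2}\le b-\epsilon\nu .
\label{eq-v}
\end{equation}

Next suppose that $x_{t_3}-x_{t_2}\ge(k+1)w$ for an integer $k\ge1$. Then $x$ crosses $k$ intervals of the form $[iw,(i+1)w]$. For each of them, take the first time at which $x\ge(i+1)w$ and the last earlier time at which $x\le iw$. In the slots strictly between these two times we have $iw<x<(i+1)w$, and over these slots $x$ rises by at least $w-\bar a\ge w/2$. By (F1), $\phi^{(1)}$ has sum at least $w/2$ over them. Different values of $i$ give disjoint sets of slots. So (T2) implies $x_{t_3}-x_{t_2}\le(b+\nu/b+2)w$, and
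\begin{equation}
f(x_{t_3})-f(x_{t_2})\le O(\log n)\,(b+\nu/b+2)\,w\le O(\log^4n)+\epsilon\nu .
\label{eq-f}
\end{equation}
Adding (\ref{eq-v}), (\ref{eq-f}) and the bound on $u_{t_2}-u_{t_1}$ gives $u_{t_3}-u_{t_1}\le O(n\log n)$. This contradicts (\ref{eq-cross}). Hence $u_t-u_{t_0}\le O(Pn^2)$.

Finally, let $F(k)=f(k)-\gamma k$. Since $x\le\sqrt{x^2+y^2}\le x+y$,
\[
\Lc_t-\Lc_{t_0}\le u_t-u_{t_0}-\bigl(F(x_t)-F(x_{t_0})\bigr)+\gamma y_t .
\]
The function $F$ is increasing for $k\ge n$, because $\ell(k)>\gamma$ there. Its increments are $O(\log n)$ in modulus for $k\le2n^3$. By Lemma~\ref{lem-fill}, $x_t\ge x_{t_0}-4w$. Thus $F(x_t)-F(x_{t_0})\ge-O(n\log n)$. As $y_t=O(n)$, the claim follows. \done

Near $y=2n$ the modes on the two sides can push queue 2 in opposite directions, and the event $\Tc$ does not decide which way it goes. The overrides let it leave in the direction we need, with a probability that is not too small. Put
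\[
L=\lceil(4Q+3)/\epsilon\rceil,\qquad L'=L+\lceil n/\epsilon\rceil,\qquad\beta=\tfrac14(2w)^{-L}.
\]

\begin{lemma}
\label{lem-switch}
Let $t_0\le T/2$ be a stopping time. Each of the following holds with probability at least $\beta$, given the past at $t_0$.
\begin{enumerate}
\item[(i)] If $y_{t_0}\le2n+1$ and $x_{t_0}\le n^3-n^2$, then $y\le n+1$ at some time in $[t_0,t_0+L']$.
\item[(ii)] If $y_{t_0}\ge2n-1$ and $x_{t_0}\ge n^3/2$, then $y\ge3n$ at some time in $[t_0,t_0+L']$.
\end{enumerate}
\end{lemma}

\pf (i) We may assume that $y_{t_0}>n+1$. With probability $(2w)^{-L}$ we have $\zeta_t\ge1-1/(2w)$ in the first $L$ slots, so that queue 2 alone is listed. Independently of this, the sum of $a^{(2)}_t-\sigma^{(2)}_t$ over these slots is at most $2Q-\epsilon L$ with probability at least $1/2$, because $a^{(2)}_t-\sigma^{(2)}_t\le\phi^{(2)}_t-\epsilon$. Then $y_{t_0+L}\le2n-2-2Q$.

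With conditional probability at least $1/2$, the partial sums of $\phi^{(2)}$ from $t_0+L$ stay below $2Q$. Also $x<n^3-1$ up to time $t_0+L'$. By induction and (F2), until $y\le n+1$ the mode is guard and $y_{t_0+L+k}\le2n-2-\epsilon k$. This proves (i).

(ii) With probability at least $\frac12(2w)^{-L}$, the list is empty in the first $L$ slots and at least $\epsilon L-2Q$ customers arrive at queue 2. Then $y_{t_0+L}\ge2n+2+2Q$. With conditional probability at least $1/2$, the partial sums of $\psi^{(2)}$ from $t_0+L$ stay below $2Q$. Also $x>9n^2$ up to time $t_0+L'$. By induction and (F3), until $y\ge3n$ the mode is reset with $x>y^2$, and $y_{t_0+L+k}\ge2n+2+\epsilon k$. \done

\pfof{Theorems~\ref{th-main} and~\ref{th-upper}}
Fix an initial state that satisfies (\ref{eq-large}). Let $\tau$ be the first time at which
\[
\Lc_t\le\Lc_0-n^{5/2}\qquad\text{or}\qquad\Lc_t\ge\Lc_0+n^{9/4}\qquad\text{or}\qquad t=T .
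\]
We claim that
\begin{equation}
\Pr\{\Lc_\tau\le\Lc_0-n^{5/2}\}\ge n^{-1/8}.
\label{eq-claim}
\end{equation}
To prove this we follow the system through six stages. Stages 2 and 5 each make one \emph{attempt} of the kind described in Lemma~\ref{lem-switch}. Each attempt starts at a stopping time, and the outcome of the first is known when the second starts. So no attempt fails with probability at least $\beta^2$. By Lemma~\ref{lem-typical}, the event that $\Tc$ holds and no attempt fails has probability at least $\beta^2-1/n\ge n^{-1/8}$. We argue on this event.

\emph{Stage 1.} Let $\tau_1$ be the first time with $y\le2n+1$. Before $\tau_1$ the mode is reset, and by Lemma~\ref{lem-reset} $\Lc$ rises by at most $O(\sqrt n)$. If $\tau_1>2n^{5/2}$, the same lemma shows that $\Lc$ falls by $n^{5/2}$, and we are done. Otherwise, if $x_{\tau_1}\ge n^3-n^2$, put $\tau_3=\tau_1$ and go to Stage 4. If $x_{\tau_1}<n^3-n^2$, go to Stage 2.

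\emph{Stage 2.} Attempt (i) gives a first time $\tau_2\le\tau_1+L'$ with $y\le n+1$. Meanwhile $\Lc$ rises by at most $O(n)$.

\emph{Stage 3.} Let $\tau_3\ge\tau_2$ be the first time with $x\ge n^3-n^2$. Before $\tau_3$, the mode is guard whenever $n+1<y<2n-1$. So (F2) and (T1) keep $y$ at or below $n+1+\bar a+b$, and all slots of $[\tau_2,\tau_3)$ are in pump or guard mode. By Lemma~\ref{lem-fill}, $\tau_3-\tau_2\le2n^{25/8}$. By Lemma~\ref{lem-pump}, $\Lc$ never rises by more than $O(Pn^2)$ in this stage.

\emph{Stage 4.} Let $\tau_4\ge\tau_3$ be the first time with $y\ge2n-1$. No slot of $[\tau_3,\tau_4)$ is in reset mode. By Lemma~\ref{lem-fill}, from time $\tau_3+2n^{17/8}$ until $\tau_4$ we have $x>n^3+1$, so the mode is wait. By (F3) and (T1), this can last only $O(n)$ slots. Hence the duration of the stage, and the rise of $\Lc$ in it, are $O(n^{17/8})$. Moreover $x_{\tau_4}\ge n^3-n^2-4w$.

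\emph{Stage 5.} Attempt (ii) gives a first time $\tau_5\le\tau_4+L'$ with $y\ge3n$. Meanwhile $\Lc$ rises by at most $O(n)$.

\emph{Stage 6.} During the next $\lceil2n^{5/2}\rceil$ slots we have $x\ge n^3/2$. Thus (F3) applies whenever $2n+1<y<3n$, and (T1) keeps $y$ at or above $3n-1-b$. All these slots are therefore in reset mode. By Lemma~\ref{lem-reset}, $\Lc$ never rises by more than $O(\sqrt n)$ in this stage, and ends it lower by at least $2n^{5/2}-O(\sqrt n)$.

The stages take fewer than $T/2$ slots in all. Since $P\le n^{1/8}$, the rises add up to $O(n^{17/8})<n^{9/4}$, and the final value of $\Lc$ is below $\Lc_0-n^{5/2}$. This proves (\ref{eq-claim}).

On every sample path, $\Lc_\tau\le\Lc_0+n^{9/4}+O(1)$. Consequently
\[
\EE[\Lc_\tau]-\Lc_0\le n^{9/4}+O(1)-n^{19/8}\le-1 .
\]
Next, $n^8=u_0\le O(\log n)\,\Lc_0$, so $\Lc_0\ge n^7$. It follows that $1\le\tau\le\Lc_0$, and that $|\Lc_t-\Lc_0|\le n^{5/2}+O(1)\le\Lc_0^{2/5}$ for $t\le\tau$. So (\ref{eq-drift}) holds.

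We have $\|X\|\le\Lc(X)\le3\gamma u$. Hence (\ref{eq-large}) holds whenever $\Lc_0\ge\alpha_*=\exp(9Q^{c_0})$, and Theorem~\ref{th-drift} applies with this $\alpha_*$. This proves Theorem~\ref{th-main}.

In the i.i.d.\ case, $|\Sc|\le J$ and $Q$ is polynomial in $MJ\bar a/\delta$. So (\ref{eq-moment}), with $h=1$ and $\Lc_0=0$, gives Theorem~\ref{th-upper}. \done

\pfof{Corollary~\ref{cor-single}}
Queues with zero arrival rate remain empty. If at most one queue has a positive rate, there is at most a single queue to consider, and it has negative drift whenever it holds two customers. The argument of Lemma~\ref{lem-tail} then gives exponential tails, uniformly in time.

Otherwise let $m_1<m_2$ be the first two queues with positive rate, and let $\tau_0$ be the first time at which both have received a customer. Whenever one of them is nonempty it is among the first two nonempty queues, so it is never emptied. From $\tau_0$ on they play the roles of queues 1 and 2.

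The remaining customers are then served by $\pi^*$, with further queues $m\ge3$ at the end of each list. These additions do not change the service of the queues that precede them. Since $R=0$, they can only lower the increments of the queues $m\ge3$. So (F1)--(F3) and the proofs above remain valid. By (\ref{eq-moment}), the $h$-th moment after $\tau_0$ is bounded by a polynomial in $\|X_{\tau_0}\|$. Finally, $\|X_t\|\le\bar a\tau_0$ for $t\le\tau_0$, and $\tau_0$ has a geometric tail. \done

\pfof{Theorem~\ref{th-lower}}
Let the constraint states be i.i.d.\ and uniform on $\{1,\dots,J\}$, and let the arrivals be independent Bernoulli variables with mean $0.6$. In state $s$ one queue $m_s$ conflicts with each of the other two, and these two are compatible. Choose $m_1,\dots,m_J$ independently and uniformly.

Fix $X$ and $s$. The first nonempty queue on the list is always served, and if it is $m_s$ no other queue is. The list does not depend on $m_s$. So the expected number of departures, which lies in $[0,2]$, has mean at most $5/3$ over the choice of $m_s$. By Hoeffding's inequality, its average over $s$ exceeds $1.7$ with probability at most $e^{-J/1800}$.

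Put $N=e^{J/6000}$. There are at most $8e^{J/2000}$ vectors with $\|X\|\le N$. For large $J$ we can therefore fix the $m_s$ so that the expected number of departures is at most $1.7$ at all these vectors, and so that no queue equals $m_s$ for more than $0.35J$ states. Always serving the compatible pair then offers each queue a rate of at least $0.65$, so we may take $\delta=1/20$.

If $\sup_t\EE\|X_t\|$ is finite, the time average of the expected number of departures tends to $1.8$. In slot $t$ this number is at most $1.7+0.3\Pr\{\|X_t\|>N\}$. Hence $\limsup_t\Pr\{\|X_t\|>N\}\ge1/3$. \done

\pfof{Theorem~\ref{th-bit}}
Include the bit in the finite part of the Markov state, take $\Lc=v+\gamma x$, and omit $\psi^{(2)}$ and the condition on $\lambda^{(2)}$. Lemmas~\ref{lem-table}--\ref{lem-typical} are unchanged. We argue on $\Tc$.

While the bit is 1, the increment of $x$ is at most $\phi^{(1)}-\epsilon$. So $\Lc_t-\Lc_{t_0}\le\gamma b-(t-t_0)$ over any such period.

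While the bit is 0, (F1) holds, because a good table requests only feasible sets. Lemma~\ref{lem-fill} holds, because a queue that is not requested is not served. The proof of Lemma~\ref{lem-pump} then applies with $t_2=t_1$ and without the term $\gamma y_t$.

Hence either the bit is 1 during the first $\lceil2n^{5/2}\rceil$ slots, or it becomes 0. In the second case it returns to 1 within $2n^{25/8}$ slots, with $x\ge n^3-1$, and meanwhile $\Lc$ rises by at most $O(Pn^2)$. The bit then stays 1 for at least $\lceil2n^{5/2}\rceil$ slots. In both cases $\Lc$ falls by $n^{5/2}$ before time $T$, without first rising by $n^{9/4}$. So (\ref{eq-claim}) holds, and we conclude as for Theorem~\ref{th-main}. \done

\end{document}
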